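# The Bellman Equation of Discounted Monotone Programs on a Chain: Uniqueness and Uniform Convergence under Weak Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi (2014) studied a deterministic Bellman operator that preserves an order interval whose boundaries satisfy transversality conditions. He showed that the value function is the only fixed point in the interval, and that it is the pointwise limit of value iteration from the lower boundary. We strengthen this theorem for discounted problems with totally ordered states. We assume that higher states can imitate lower ones, that each state has a greatest feasible successor and returns bounded above, and that the lower boundary is finite wherever the image of the upper boundary is. Value iteration then converges from every function in the interval. The convergence is uniform on each set of states that is bounded above and on which the value function is bounded below. Moreover, the lower transversality condition can be reduced to the requirement that the discounted lower boundary not tend to $-\infty$ along any path with utility above $-\infty$. No continuity, compactness, or existence of maximizers is assumed. Under other conditions we treat unordered and multidimensional state spaces. Counterexamples show that neither improvement holds without additional structure.

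*Keywords:* Bellman equation, value iteration, transversality, free disposal, discontinuous technology.

*JEL Classification:* C61

## 1 Introduction

Value iteration is the standard way to solve a dynamic program. With bounded returns and discounting, it converges uniformly from any bounded initial function (Stokey and Lucas, 1989). Much work has gone into recovering parts of this conclusion for unbounded returns; see Le Van and Morhaim (2002), Rincón-Zapatero and Rodríguez-Palmero (2003), and Martins-da-Rocha and Vailakis (2010). These studies assume continuous primitives, which excludes thresholds and indivisibilities.

Kamihigashi (2014) dispensed with topology. Given an invariant order interval with a transversality condition on each boundary, he proved that the value function is the only solution to the Bellman equation in the interval. As he pointed out, his convergence result is limited in two ways: the iteration starts from the lower boundary, and it converges only pointwise. He also gave an example in which iteration from the upper boundary has the wrong limit.

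This paper removes both limitations for a class of models that includes the one-sector growth models of his paper. We consider discounted problems with totally ordered states, in which a higher state can imitate a lower one. Each state must have a greatest feasible successor and returns bounded above, and the lower boundary must be finite wherever the image of the upper boundary is. For such problems Theorem 2.1 makes two improvements. First, value iteration converges from every function in the interval, uniformly on sets of states that are bounded above and on which the value function is bounded below. Second, along paths with utility above $-\infty$, the condition $\liminf_t\beta^t\underline v(x_t)\ge0$ on the lower boundary $\underline v$ can be replaced by $\limsup_t\beta^t\underline v(x_t)>-\infty$.

Two further theorems go beyond total orders. Theorem 2.2 reaches the same kind of conclusion on an arbitrary state space. It asks only that a state can imitate those with a much lower value of $\underline v$, but it needs a uniform bound on upward growth. Theorem 2.3 concerns $\mathbb R^d_+$, with bounded feasible sets, a strict form of free disposal, and Kamihigashi's original conditions. There, iteration from every function in the interval converges almost everywhere. If $\underline v$ is continuous, it converges everywhere, and uniformly on bounded sets on which the value function is bounded below.

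The idea behind Theorem 2.1 is as follows. If convergence fails, there are arbitrarily long finite paths with bounded utility loss along which $\beta^t\underline v(x_t)$ stays below a negative constant. The usual next step is to pass to a limit path, but without continuity the limit may be infeasible or have low utility. We instead splice pieces of different paths together. At each junction the planner imitates a later, poorer state of the next path, and so skips a fixed number of periods. Widely spaced skips keep utility above $-\infty$. Yet each skip multiplies $\beta^t\underline v(x_t)$ by a fixed factor greater than one, which drives it to $-\infty$.

Our theorems need structure that Kamihigashi's does not, and they give no rate of convergence. Section 4 shows that both improvements are false in his unrestricted framework, and that convergence can be slower than geometric under our assumptions.

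Section 2 states the theorems, whose proofs are in the Appendix. Section 3 draws consequences and discusses earlier work. Section 4 contains examples, and Section 5 concludes.

## 2 Main Results

We use the framework of Kamihigashi (2014), and cite his results by their numbers in the version of October 15, 2013. The state space $X$ is a nonempty set, and $\Gamma(x)\subset X$ is the nonempty set of feasible successors of $x$. A return $u(x,y)\in[-\infty,\infty)$ is given for $y\in\Gamma(x)$, and $\beta>0$ is the discount factor. Throughout, "increasing" and "decreasing" are meant in the weak sense.

Let $\Pi$ be the set of paths $\mathbf x=\{x_t\}_{t=0}^\infty$ with $x_{t+1}\in\Gamma(x_t)$ for all $t$. Define

$$S_T(\mathbf x)=\sum_{t=0}^{T-1}\beta^tu(x_t,x_{t+1}),\qquad S(\mathbf x)=\liminf_{T\to\infty}S_T(\mathbf x),\tag{2.1}$$

$$v^*(x)=\sup\{S(\mathbf x):\mathbf x\in\Pi,\ x_0=x\},\qquad \Pi^0=\{\mathbf x\in\Pi:S(\mathbf x)>-\infty\}.\tag{2.2}$$

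Write $V$ for the set of functions $v:X\to[-\infty,\infty)$, ordered pointwise. The Bellman operator is

$$(Bv)(x)=\sup_{y\in\Gamma(x)}\{u(x,y)+\beta v(y)\}.\tag{2.3}$$

Consider the following conditions on $\underline v,\overline v\in V$:

$$\underline v\le\overline v,\qquad B\underline v\ge\underline v,\qquad B\overline v\le\overline v,\tag{2.4}$$

$$\forall\mathbf x\in\Pi^0,\quad\liminf_{t\to\infty}\beta^t\underline v(x_t)\ge0,\tag{2.5}$$

$$\forall\mathbf x\in\Pi,\quad\limsup_{t\to\infty}\beta^t\overline v(x_t)\le0.\tag{2.6}$$

We collect the known facts that we use. Part (d) is the theorem to be improved.

**Lemma 2.1** (Kamihigashi, 2014, Lemmas 2.1, A.1, A.2 and Theorem 2.1). *Let $\underline v,\overline v\in V$.*

(a) *If $v^*\in V$, then $Bv^*=v^*$. This also holds with $\limsup$ in place of $\liminf$ in (2.1).*

(b) *Under (2.6), every fixed point $v\le\overline v$ of $B$ satisfies $v\le v^*$.*

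(c) *If $B\overline v\le\overline v$ and $v\le\overline v$, then $(B^nv)(x)=\sup\{S_n(\mathbf x)+\beta^nv(x_n):\mathbf x\in\Pi,\ x_0=x\}$.*

(d) *Under (2.4)–(2.6), $v^*$ is the only fixed point of $B$ in the order interval $[\underline v,\overline v]$, and $B^n\underline v\uparrow v^*$ pointwise.*

We say that *value iteration converges uniformly on* $A\subset X$ if, for every $M\in\mathbb R$,

$$\lim_{n\to\infty}\ \sup_{v\in[\underline v,\overline v]}\ \sup_{x\in A}\ \bigl|\max\{(B^nv)(x),-M\}-\max\{v^*(x),-M\}\bigr|=0.\tag{2.7}$$

The truncation accommodates value functions that are unbounded below. Property (2.7) implies that $(B^nv)(x)\to v^*(x)$ for all $x\in A$ and all $v\in[\underline v,\overline v]$. On any subset of $A$ where $v^*$ is bounded below, it gives uniform convergence in the ordinary sense, in both the state and the initial function.

We say that $x$ *dominates* $z$ if

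$$\Gamma(z)\subset\Gamma(x)\quad\text{and}\quad u(x,y)\ge u(z,y)\ \text{ for all }y\in\Gamma(z).\tag{2.8}$$

In place of (2.5) we use two conditions:

$$\forall\mathbf x\in\Pi^0,\quad\limsup_{t\to\infty}\beta^t\underline v(x_t)>-\infty,\tag{2.9}$$

$$\forall x\in X,\quad(B\overline v)(x)>-\infty\ \Longrightarrow\ \underline v(x)>-\infty.\tag{2.10}$$

Condition (2.10) holds if $\underline v$ is real-valued. It also permits $\underline v(x)=-\infty$ at a state where every return is $-\infty$, such as zero capital with no output and logarithmic utility.

**Theorem 2.1.** *Let $\beta\in(0,1)$, and let $X$ be totally ordered. Assume that*

(i) *$x$ dominates $z$ whenever $x\ge z$;*

(ii) *for each $x$, the set $\Gamma(x)$ has a greatest element $g(x)$, and $\sup_{y\in\Gamma(x)}u(x,y)<\infty$.*

*Let $\underline v,\overline v\in V$ satisfy (2.4), (2.9), (2.10), and*

$$\forall x\in X,\quad\limsup_{t\to\infty}\beta^t\overline v(g^t(x))\le0,\tag{2.11}$$

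*where $g^t$ is the $t$th iterate of $g$. Then:*

(a) *$B$ has exactly one fixed point in $[\underline v,\overline v]$.*

(b) *That fixed point is $v^*$.*

(c) *Value iteration converges uniformly, in the sense of (2.7), on every subset of $X$ that has an upper bound in $X$.*

Condition (2.11) is (2.6) restricted to the paths of maximal accumulation. Condition (2.9) is strictly weaker than (2.5), even under the other hypotheses; see Subsection 4.1. The boundaries $\underline v$ and $\overline v$ need not be monotone.

We derive Theorem 2.1 from a result that assumes no order on $X$. For $A\subset X$, let $A_0=A$ and $A_{t+1}=\bigcup_{x\in A_t}\Gamma(x)$. Call $A$ *tame* if

$$\forall t,\quad\sup\{u(x,y):x\in A_t,\ y\in\Gamma(x)\}<\infty,\tag{2.12}$$

$$\limsup_{t\to\infty}\ \beta^t\sup_{x\in A_t}\overline v(x)\le0.\tag{2.13}$$

For example, every set is tame if $\beta<1$ and both $u$ and $\overline v$ are bounded above. Put $W(x)=\max\{1,-\underline v(x)\}\in[1,\infty]$.

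**Theorem 2.2.** *Let $\beta\in(0,1)$, and let $\underline v,\overline v\in V$ satisfy (2.4), (2.9), and (2.10). Assume that every singleton is tame, and that for some $K\in[1,\infty)$,*

$$\forall x,z\in X,\quad W(z)>KW(x)\ \Longrightarrow\ x\text{ dominates }z.\tag{2.14}$$

*Then $v^*$ is the only fixed point of $B$ in $[\underline v,\overline v]$, and value iteration converges uniformly, in the sense of (2.7), on every tame set.*

Condition (2.14) allows technologies that are monotone only up to a constant factor. If $X=\mathbb R^d_+$ and $\underline v(x)=-\kappa/\|x\|$ with $\kappa>0$, it suffices that $x$ dominates $z$ whenever $\|x\|>K\|z\|$.

With several complementary goods, (2.14) may fail. The next theorem uses a strict form of free disposal instead. On $\mathbb R^d$, let $e=(1,\dots,1)$, and write $x\ll x'$ if $x_i<x_i'$ for all $i$.

**Theorem 2.3.** *Let $\beta>0$ and $X=\mathbb R^d_+$. Assume that*

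(i) *$\Gamma$ maps bounded sets into bounded sets;*

(ii) *whenever $x\ll x'$ in $X$, there is $\delta>0$ such that for all $z,y,y'\in X$,*

$$z\le x,\ \ y\in\Gamma(z),\ \ y'\le y+\delta e\quad\Longrightarrow\quad y'\in\Gamma(x'),\ \ u(x',y')\ge u(z,y).$$

*Let $\underline v,\overline v\in V$ satisfy (2.4)–(2.6). Then:*

(a) *For all $x\in X$ and $v\in[\underline v,\overline v]$,*

$$v^*(x)\le\liminf_{n\to\infty}(B^nv)(x)\le\limsup_{n\to\infty}(B^nv)(x)\le\inf_{\eta>0}v^*(x+\eta e).\tag{2.15}$$

*Outside a Lebesgue null set that does not depend on $v$, we have $B^nv\to v^*$.*

(b) *Suppose in addition that $\underline v:X\to[-\infty,\infty)$ is continuous, or that $\beta<1$ and $\underline v$ is bounded below. Then value iteration converges uniformly, in the sense of (2.7), on every bounded set.*

The continuity in part (b) concerns only the lower boundary. The functions $u$, $\overline v$, and $v^*$ and the correspondence $\Gamma$ may all be discontinuous.

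Kamihigashi also allows $\limsup$ in (2.1). Let $v^{**}\ge v^*$ be the resulting value function. In each of our theorems, $v^{**}=v^*$ whenever $v^{**}\le\overline v$, by Lemma 2.1(a) and uniqueness. His theorem shows that this inequality holds under (2.4)–(2.6).

## 3 Corollaries

### 3.1 Special Cases

Let $X=\mathbb R^d_+$, and let $f:X\to X$ and $U:X\to[-\infty,\infty)$ be increasing. The associated growth model is

$$\Gamma(x)=\{y\in X:y\le f(x)\},\qquad u(x,y)=U(f(x)-y).\tag{3.1}$$

For $d=1$ it satisfies (i) and (ii) of Theorem 2.1 with $g=f$. Under a standard summability condition, the boundaries can be built from the primitives.

**Corollary 3.1.** *In the model (3.1), let $\beta\in(0,1)$ and assume that*

$$\overline v(x):=\sum_{t=0}^\infty\beta^t\max\{U(f^{t+1}(x)),0\}<\infty\quad\text{for all }x\in X.\tag{3.2}$$

*Let $v:X\to\mathbb R$ be bounded.*

(a) *If $d=1$ and $v^*(x)>-\infty$ for all $x>0$, then $B^nv\to v^*$ pointwise on $X$ and uniformly on each $[a,b]\subset(0,\infty)$.*

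(b) *If $f(x)\ll f(x')$ whenever $x\ll x'$, then $B^nv\to v^*$ almost everywhere.*

*Proof.* The function $\overline v$ is increasing, and $\overline v(x)=\max\{U(f(x)),0\}+\beta\overline v(f(x))$. Hence $B\overline v\le\overline v$. Along any path, $\beta^t\overline v(x_t)\le\beta^t\overline v(f^t(x_0))$, which is a tail of the series (3.2). This gives (2.6).

Let $\underline v$ be the value function for the return $\min\{u,0\}$. Then $\underline v\le0\le\overline v$, and Lemma 2.1(a) applied to that return gives $B\underline v\ge\underline v$. For $\mathbf x\in\Pi^0$, the series $\sum_t\beta^t\min\{u(x_t,x_{t+1}),0\}$ converges by (3.2), and its $t$th tail is a lower bound for $\beta^t\underline v(x_t)$. Thus (2.5) holds, and $\underline v$ is finite wherever $v^*>-\infty$.

In case (a), condition (2.10) therefore needs checking only at $0$. If $(B\overline v)(0)>-\infty$, then $U(f(0))>-\infty$. The path that stays at $0$ is then in $\Pi^0$, so $\underline v(0)$ is finite. Theorem 2.1 now applies. Since $v^*$ is increasing, it is bounded below on $[a,b]$, and (a) follows for $v=0$.

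In case (b), Theorem 2.3 applies with $\delta=\min_i\{f_i(x')-f_i(x)\}$, which gives (b) for $v=0$. Both claims extend to bounded $v$, because $B^nv$ lies between $B^n0-\beta^n\sup|v|$ and $B^n0+\beta^n\sup|v|$. ∎

Condition (2.9) can be checked without examining paths. An inequality along one sequence of states is enough, however sparse the sequence is.

**Corollary 3.2.** *Let $\beta\in(0,1)$, let $X$ be totally ordered, and assume (i) and (ii) of Theorem 2.1. Let $\underline v\in V$ be increasing. Suppose that there are $\kappa>0$ and states $z_1,z_2,\dots$ such that each $\underline v(z_k)$ is finite, $\underline v(z_k)\to-\infty$, and*

$$\forall k,\quad\sup_{y\in\Gamma(z_k)}u(z_k,y)\le\kappa\,\underline v(z_k).\tag{3.3}$$

*Then (2.9) holds.*

*Proof.* Let $\mathbf x\in\Pi$ satisfy $\beta^t\underline v(x_t)\to-\infty$. Then $x_t<z_1$ for large $t$, so the returns along $\mathbf x$ are bounded above.

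Let $t_k$ be the first date $t$ with $\beta^t\underline v(z_k)\ge-1$. Then $t_k\to\infty$, and for large $k$,

$$\beta^{t_k}\underline v(x_{t_k})<-1\le\beta^{t_k}\underline v(z_k)<-\beta.$$

Hence $x_{t_k}<z_k$, and (3.3) gives $\beta^{t_k}u(x_{t_k},x_{t_k+1})<-\kappa\beta$. This happens at infinitely many dates, so $S(\mathbf x)=-\infty$. ∎

### 3.2 Properties of the Value Function

Iteration from below gives lower bounds on $v^*$ but does not say when to stop. Convergence from both sides supplies a stopping rule. Uniformity also transfers properties, such as continuity, that pointwise limits can lose.

**Corollary 3.3.** *Under the hypotheses of Theorem 2.1, 2.2, or 2.3(b), let $A$ be a set on which that theorem gives (2.7).*

(a) *If $v^*$ is bounded below on $A$, then for each $\epsilon>0$ the bounds $B^n\underline v\le v^*\le B^n\overline v$ eventually differ by at most $\epsilon$ throughout $A$.*

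(b) *Give $A$ any topology, and let $v\in[\underline v,\overline v]$. If $B^nv$ is upper (lower) semicontinuous on $A$ for infinitely many $n$, then so is $v^*$.*

*Proof.* For (a), apply (2.7) with $-M<\inf_Av^*$. For (b), note that uniform limits preserve each kind of semicontinuity, and that $v^*$ has it if all the functions $\max\{v^*,-M\}$ do. ∎

### 3.3 Comparison with Earlier Convergence Results

The direct successors of Kamihigashi (2014) are Kamihigashi et al. (2015) and Kamihigashi and Yao (2016). They iterate from a function that $B$ maps upward. So do Peng, Stachurski and Yang (2026, Theorems 3.2 and 3.3), once their results are stated for maximization. Their programs are much more general than ours, but they assume that greedy policies exist.

Convergence from above is a classical issue in negative dynamic programming. It holds pointwise with finite choice sets (Strauch, 1966), or with semicontinuity and compactness (Schäl, 1975; Bertsekas, 1977). See Yu (2015) for further results on initial functions. The compactness argument yields the pointwise statements of Corollary 3.1 when $f$ and $U$ are upper semicontinuous. Corollary 3.1 drops that assumption. Its part (a) also gives uniform convergence across the jumps of $v^*$, where Dini's theorem is unavailable. The proof of Theorem 2.3 starts from the classical diagonal argument, and then replaces the limit path by a feasible path slightly above it.

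Other results assume quantitative control of the distant future. This may be a uniform bound on tails (van Hee et al., 1977), a local contraction (Rincón-Zapatero and Rodríguez-Palmero, 2003; Martins-da-Rocha and Vailakis, 2010), or a spectral radius condition (Peng, Stachurski and Yeh, 2026). Our condition (2.13) is of this familiar kind. On the lower side we assume no uniformity and derive it from (2.9). Inequality (3.3) resembles the bridging condition of Whittle (1979), which is imposed at every state.

The restriction of the lower condition to $\Pi^0$ is due to Le Van and Morhaim (2002). Wiszniewska-Matyszkiel (2011) proved a verification theorem whose lower condition on a solution $v$ is $\limsup_t\beta^tv(x_t)\ge0$ on $\Pi^0$. Wiszniewska-Matyszkiel and Singh (2021) studied the necessity of such conditions. The new feature of (2.9) is that any finite bound will do, and the bound may depend on the path. Our splicing argument is in the style of the gliding hump proofs of the uniform boundedness principle.

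## 4 Examples

### 4.1 A Lower Boundary That Violates (2.5)

In (3.1) let $d=1$, $\beta=1/4$, $f(x)=2x$, and $U(c)=-1/c$, with $1/0=\infty$. Put $z_k=\beta^{k^2}$ for $k\ge0$. For $x>0$, let $q(x)$ be the largest $z_k$ not exceeding $x$, and let $q(0)=0$. Define

$$\underline v(x)=-\frac1{(1-\beta)q(x)},\qquad\overline v=0.$$

The choice $y=x$ shows that $B\underline v\ge\underline v$, so (2.4) holds. Conditions (2.10) and (2.11) are immediate. Corollary 3.2 with $\kappa=(1-\beta)/2$ gives (2.9). Thus Theorem 2.1 applies.

However, (2.5) fails. The path $x_t=(t+1)^2\beta^t$ is decreasing, so consumption at date $t$ is at least $x_t$, and the path lies in $\Pi^0$. At $t=k^2+k$ with $k$ large, we have $x_t<z_k$. Hence $q(x_t)\le z_{k+1}$, and $\beta^t\underline v(x_t)\le-\beta^{-k-1}\to-\infty$.

### 4.2 Discontinuous Utility and Slow Convergence

In (3.1) let $d=1$, $\beta\in(0,1)$, and $f(x)=\beta x$. The function

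$$U_0(c)=-\frac{1}{c\,[\ln(\exp(4)+1/c)]^4},\qquad c>0,$$

is strictly increasing. Set $U(0)=-\infty$ and $U(c)=U_0(2^k)$ for $c\in(2^k,2^{k+1}]$, $k\in\mathbb Z$. Then $2U_0\le U\le U_0$ on $(0,\infty)$, and $U$ is not upper semicontinuous.

For $x>0$, the path $x_t=\beta^tx/(t+1)$ has consumption $c_t=\beta^{t+1}x/[(t+1)(t+2)]$, so that $\beta^tU(c_t)=O(t^{-2})$. Hence $v^*(x)$ is finite. By Corollary 3.1(a), $B^n0\to v^*$ uniformly on compact subsets of $(0,\infty)$.

Every path from $x$ has $c_n\le\beta^{n+1}x$, and therefore

$$(B^n0)(x)-v^*(x)\ge-\beta^nU_0(\beta^{n+1}x).$$

The right-hand side is of exact order $n^{-4}$. So no argument that yields a geometric rate can cover this model.

### 4.3 Nonconvergence

**Without domination.** Kamihigashi (2014, Subsection 4.3) shows that (2.4)–(2.6) alone do not give convergence from $\overline v$. Nor can (2.9) replace (2.5) in general. Let $X=\mathbb Z_+$, $\Gamma(i)=\{i+1\}$, $u=0$, $\beta\in(0,1)$, $\overline v=0$, and $\underline v(i)=-\beta^{-i}$. All hypotheses of Theorem 2.1 except (i) hold, but both boundaries are fixed points.

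**Without finiteness, discounting, or a total order.** For $b\in\mathbb R_+$, let $\Gamma(b)=[0,2b+2]$. A move to $b'$ has return $0$ if $b'<2b-1$, and return $-p$ otherwise.

From $b>1$ one can stay put for free. From $b\le1$ every path pays at some date, since free moves satisfy $1-b'>2(1-b)$. One payment suffices, because it allows a move to $b'=2$. From $b_0=1$, however, the states $b_t=1-3^{t-n}$, $1\le t\le n$, give $n$ free moves. Hence $B^n0$ vanishes at $b=1$ for every $n$.

In each of the following cases, take $\underline v=v^*$ and $\overline v=0$. Since $u\le0$, conditions (2.4)–(2.6) hold as in the proof of Corollary 3.1.

1. Let $\beta<1$ and $p=\infty$. Then $v^*(1)=-\infty$. Of the hypotheses of Theorem 2.1, only (2.10) fails.
2. Let $\beta=1$ and $p=1$. Then $v^*(1)=-1$. Only $\beta<1$ fails.
3. Let $\beta<1$. Add a second coordinate $a>0$ with feasible successors $a'\in(0,\beta a]$, and let $p=1/a$. A payment at date $t$ costs $\beta^t/a_t\ge1/a_0$, so $v^*(a,1)=-1/a$. With the coordinatewise order, only the totality of the order fails.

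If $a=0$ and $a'=0$ are also allowed in case 3, then (i) and (ii) of Theorem 2.3 hold on $\mathbb R^2_+$. For $(a,b)\ll(\tilde a,\tilde b)$ one can take $\delta=\min\{\beta(\tilde a-a),2(\tilde b-b)\}$. Convergence fails on the line $b=1$. Thus the null set in Theorem 2.3(a) can be nonempty, and the extra hypothesis in part (b) cannot be omitted.

**Without a greatest successor or strict free disposal.** Let $X=\mathbb R_+$, $\beta=1/2$, and $u=0$. Define $\varphi(0)=0$ and

$$\varphi(x)=\max\{2^k,\,2x-2^{k+1}\}\quad\text{for }x\in[2^k,2^{k+1}],\ k\in\mathbb Z.$$

This function is continuous and increasing, with $\varphi(2x)=2\varphi(x)$ and $\varphi(x)\le x$. Its positive fixed points are the powers of $2$. Let $\Gamma(x)=\{0\}\cup[0,2\varphi(x))$, $\underline v=0$, and $\overline v(x)=x$. Then $B^n\overline v=\varphi^n$, and (2.4) and (2.5) hold.

To check (2.6), put $s_t=2^{-t}x_t$. As long as $s_t>0$, we have $s_{t+1}<\varphi(s_t)\le s_t$. A positive limit of $s_t$ would have to be some $2^k$. But $\varphi=2^k$ just to the right of $2^k$, which would force $s_{t+1}<2^k$. Hence $s_t\to0$.

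Nevertheless $\lim_n\varphi^n(x)>0=v^*(x)$ at every $x>0$. In Theorem 2.1, only the existence of $g$ fails. In Theorem 2.3, only (ii) fails.

## 5 Concluding Remarks

For discounted problems on a totally ordered state space, the monotonicity and finiteness conditions of Theorem 2.1 do the work usually assigned to continuity and compactness. They give convergence from the whole order interval, uniformly in the sense of (2.7) on sets bounded above. They also allow the lower transversality condition to be reduced to (2.9).

We have treated only deterministic, additively separable problems. The splicing argument shifts pieces of paths in time, and so relies on stationarity and a constant discount factor. We do not know whether it extends to stochastic growth.

## Appendix A Proofs

### A.1 Proof of Theorem 2.2

We use two lemmas. The first extracts long finite paths from a failure of convergence, and the second splices them into one infinite path.

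Assume (2.4), and put $F_t(\mathbf x)=S_t(\mathbf x)+\beta^t\overline v(x_t)$. Then

$$F_{t+1}(\mathbf x)\le S_t(\mathbf x)+\beta^t(B\overline v)(x_t)\le F_t(\mathbf x).\tag{A.1}$$

The sequence $B^n\underline v$ increases, and $B^n\overline v$ decreases. For $A\subset X$, consider the property

$$\forall M\in\mathbb R,\ \forall\epsilon>0,\ \exists n\ge1,\ \forall x\in A,\quad(B^n\overline v)(x)\le\max\{(B^n\underline v)(x)+\epsilon,\,-M\}.\tag{A.2}$$

If $v^*$ is a fixed point in $[\underline v,\overline v]$, then (A.2) implies (2.7). Indeed, for $m\ge n$ and $v\in[\underline v,\overline v]$, both $v^*$ and $B^mv$ lie between $B^n\underline v$ and $B^n\overline v$.

**Lemma A.1.** *Let $\beta>0$ and assume (2.4). If (A.2) fails, there are $M\in\mathbb R$, $\epsilon>0$, and paths $\mathbf x^n\in\Pi$ with $x^n_0\in A$ such that for all $n\ge1$ and $t\le n$,*

$$F_t(\mathbf x^n)>-M,\qquad\beta^t\underline v(x^n_t)<\beta^t\overline v(x^n_t)-\epsilon.\tag{A.3}$$

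*Proof.* Take $M$ and $\epsilon$ for which (A.2) fails. By Lemma 2.1(c), for each $n$ there is a path $\mathbf x^n$ starting in $A$ with

$$F_n(\mathbf x^n)>\max\{(B^n\underline v)(x^n_0)+\epsilon,\,-M\}.$$

Let $t\le n$. The first inequality in (A.3) follows from (A.1), and it shows that $S_t(\mathbf x^n)$ is finite. Moreover,

$$F_t(\mathbf x^n)>(B^t\underline v)(x_0^n)+\epsilon\ge S_t(\mathbf x^n)+\beta^t\underline v(x^n_t)+\epsilon.$$

Subtracting $S_t(\mathbf x^n)$ gives the second inequality. ∎

**Lemma A.2.** *Let $\beta\in(0,1)$, let $\underline v\in V$ satisfy (2.14), and let $A$ satisfy (2.12). Suppose that there are $M\in\mathbb R$, $\eta>0$, $t_0\in\mathbb Z_+$, and, for each $n>t_0$, a path $\mathbf x^n\in\Pi$ with $x^n_0\in A$ such that*

$$S_n(\mathbf x^n)\ge-M,\tag{A.4}$$

$$\underline v(x^n_t)>-\infty\quad\text{for }0\le t<n,\tag{A.5}$$

$$\beta^t\underline v(x^n_t)<-\eta\quad\text{for }t_0\le t<n.\tag{A.6}$$

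*Then there is $\mathbf y\in\Pi^0$ with $\beta^t\underline v(y_t)\to-\infty$.*

*Proof. Step 1: limits of the returns.* Let $\hat x=x_0^{t_0+1}\in A$. By (A.5), $W(\hat x)<\infty$. Choose $t_1\ge t_0$ with $\eta\beta^{-t_1}>KW(\hat x)$. By (A.6) and (2.14), $\hat x$ dominates $x^n_t$ whenever $t_1\le t<n$. Applying (2.12) to $\hat x$ and to the dates before $t_1$, we find $C\ge0$ such that

$$c^n_t:=C-u(x^n_t,x^n_{t+1})\ge0\quad\text{for all }n>t_0\text{ and }t<n.$$

By (A.4),

$$\sum_{t=0}^{n-1}\beta^tc^n_t\le R:=M+\frac C{1-\beta}.\tag{A.7}$$

By a diagonal argument, we may restrict $n$ to an infinite set along which, for every $t$,

$$c^n_t\to c_t\in[0,\infty),\qquad W(x^n_t)\to w_t\in[1,\infty].$$

All indices $n$ below belong to this set. From (A.6), (A.7), and Fatou's lemma,

$$\sum_{t=0}^\infty\beta^tc_t\le R,\qquad\beta^tw_t\ge\eta\quad\text{for }t\ge t_0.\tag{A.8}$$

*Step 2: switching dates.* Fix an integer $\ell\ge1$ with $K\beta^\ell<1$. Call $T$ a *switching date* if $KW(x^n_T)<w_{T+\ell}$ for all large $n$.

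If $T$ is not a switching date, then $w_{T+\ell}\le KW(x^n_T)$ for infinitely many $n$. Hence $w_{T+\ell}<\infty$ by (A.5), and $w_{T+\ell}\le Kw_T$.

Suppose that there were only finitely many switching dates. Then for some $T$ we would have $w_T<\infty$ and $w_{T+i\ell}\le K^iw_T$ for all $i$. This gives $\beta^{T+i\ell}w_{T+i\ell}\to0$, contrary to (A.8).

We can therefore choose switching dates $T_1,T_2,\dots$ with $T_1\ge t_0$, $T_{k+1}>T_k+\ell$, and

$$\beta^{-k\ell}\sum_{t\ge T_k}\beta^tc_t\le2^{-k}.\tag{A.9}$$

Put $s_0=0$, and $s_k=T_k+\ell$ for $k\ge1$.

*Step 3: choice of the pieces.* We choose $n_0,n_1,\dots$ in turn. For every $k\ge0$ we require

$$n_k>T_{k+1},\qquad KW(x^{n_k}_{T_{k+1}})<w_{s_{k+1}}.\tag{A.10}$$

For $k\ge1$ we also require

$$W(x^{n_k}_{s_k})>KW(x^{n_{k-1}}_{T_k}),\tag{A.11}$$

$$\beta^{-k\ell}\sum_{t=s_k}^{T_{k+1}-1}\beta^tc^{n_k}_t\le2^{1-k}.\tag{A.12}$$

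Each requirement holds for all large $n_k$. For (A.10), this is because $T_{k+1}$ is a switching date. For (A.11), use $W(x^n_{s_k})\to w_{s_k}$ and (A.10) at stage $k-1$. For (A.12), use (A.9) and the convergence of the finitely many terms.

*Step 4: splicing.* Define $y_0=x^{n_0}_0$ and

$$y_{t-k\ell}=x^{n_k}_t\quad\text{for }s_k<t\le T_{k+1},\ k\ge0.$$

For $k\ge1$, piece $k-1$ ends at the date $T_k-(k-1)\ell=s_k-k\ell$, and piece $k$ begins at the next date. Every piece is nonempty, so each term of $\mathbf y$ is defined exactly once.

Transitions within a piece are feasible. At the junction before piece $k\ge1$, the path moves from $x^{n_{k-1}}_{T_k}$ to $x^{n_k}_{s_k+1}$. By (A.11) and (2.14), the first of these states dominates $x^{n_k}_{s_k}$. So this move is feasible too, and its return is at least $u(x^{n_k}_{s_k},x^{n_k}_{s_k+1})$. Thus $\mathbf y\in\Pi$, and since $C\ge0$,

$$u(y_{t-k\ell},y_{t-k\ell+1})\ge-c^{n_k}_t\quad\text{for }s_k\le t<T_{k+1},\ k\ge0.$$

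By (A.7) and (A.12), every partial sum $S_T(\mathbf y)$ is at least $-R-2$. Hence $\mathbf y\in\Pi^0$.

Finally, for $k\ge1$ and $s_k<t\le T_{k+1}$, inequality (A.6) gives

$$\beta^{t-k\ell}\underline v(y_{t-k\ell})<-\eta\beta^{-k\ell}.$$

Therefore $\beta^t\underline v(y_t)\to-\infty$. ∎

Now assume the hypotheses of Theorem 2.2.

*Property (A.2) holds on every tame set $A$.* Suppose not, and take $M$, $\epsilon$, and $\mathbf x^n$ from Lemma A.1. By (2.13), there is $t_0$ such that $\beta^t\overline v\le\epsilon/2$ on $A_t$ for all $t\ge t_0$. Then (A.3) gives (A.4) with $M+\epsilon/2$ in place of $M$, and (A.6) with $\eta=\epsilon/2$. For $t<n$ we have $F_{t+1}(\mathbf x^n)>-\infty$, so $(B\overline v)(x^n_t)>-\infty$ by (A.1). Thus (2.10) gives (A.5). Lemma A.2 now contradicts (2.9).

*There is exactly one fixed point.* Applying (A.2) to singletons shows that $B^n\underline v$ and $B^n\overline v$ have the same pointwise limit $\hat v\in[\underline v,\overline v]$. Interchanging two suprema gives $B\hat v=\sup_nB^{n+1}\underline v=\hat v$. Any fixed point in $[\underline v,\overline v]$ lies between $B^n\underline v$ and $B^n\overline v$ for all $n$, and so equals $\hat v$.

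*The fixed point is $v^*$.* Since singletons are tame, (2.6) holds. Hence $\hat v\le v^*$ by Lemma 2.1(b).

Suppose that some $\mathbf x\in\Pi$ has $S(\mathbf x)>\hat v(x_0)$. Then $\mathbf x\in\Pi^0$, so all its partial sums are finite. Choose $m\in\mathbb R$, $\eta>0$, and $t_0$ such that $\hat v(x_0)<m$ and $S_t(\mathbf x)>m+\eta$ for $t\ge t_0$. By Lemma 2.1(c),

$$S_t(\mathbf x)+\beta^t\underline v(x_t)\le(B^t\underline v)(x_0)\le\hat v(x_0).$$

Hence $\beta^t\underline v(x_t)<-\eta$ for $t\ge t_0$.

Moreover, $\underline v(x_t)$ is finite for every $t$. Otherwise (2.10) and (A.1) would give $F_s(\mathbf x)=-\infty$ for all $s>t$. Then $\underline v(x_s)\le\overline v(x_s)=-\infty$ for all $s>t$, contrary to (2.9).

Lemma A.2 therefore applies with $A=\{x_0\}$ and $\mathbf x^n=\mathbf x$ for all $n$, and again contradicts (2.9). We conclude that $v^*=\hat v$. Property (A.2) now yields (2.7) on every tame set. ∎

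### A.2 Proof of Theorem 2.1

We apply Theorem 2.2 to the boundaries $\underline v_1=B\underline v$ and $\overline v_1=B\overline v$. They satisfy (2.4). They also inherit (2.9) and (2.10), because $\underline v_1\ge\underline v$ and $B\overline v_1\le B\overline v$. By (i), both are increasing.

Define $W$ from $\underline v_1$. If $W(z)>W(x)$, then $\underline v_1(z)<\underline v_1(x)$. Since the order is total, $z<x$, and so $x$ dominates $z$. Thus (2.14) holds with $K=1$.

Let $A$ have an upper bound $a$. By (i), $g$ is increasing, so $g^t(a)$ is an upper bound of $A_t$. Conditions (i) and (ii) then give (2.12). On $A_t$ we have $\overline v_1\le\overline v_1(g^t(a))\le\overline v(g^t(a))$, so (2.11) gives (2.13) for $\overline v_1$. Hence $A$ is tame. In particular, every singleton is tame.

Theorem 2.2 now yields (a)–(c) for $[\underline v_1,\overline v_1]$. This interval is contained in $[\underline v,\overline v]$ and contains its image under $B$. So (a)–(c) hold for $[\underline v,\overline v]$ as well. ∎

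### A.3 Proof of Theorem 2.3

By Lemma 2.1(d), $v^*$ is a fixed point in $[\underline v,\overline v]$, and $B^n\underline v\uparrow v^*$. Taking $z=x$ and $y'=y$ in (ii) shows that $x'$ dominates $x$ whenever $x\ll x'$.

The pair $(\underline v,B\overline v)$ satisfies (2.4)–(2.6), and $B$ maps $[\underline v,\overline v]$ into $[\underline v,B\overline v]$. We may therefore replace $\overline v$ by $B\overline v$ and assume that

$$x\ll x'\ \Longrightarrow\ \overline v(x)\le\overline v(x')\ \text{ and }\ v^*(x)\le v^*(x').\tag{A.13}$$

**Lemma A.3.** *Let $m\in\mathbb R$. Let $\mathbf x^n\in\Pi$ have bounded initial states and satisfy $F_t(\mathbf x^n)\ge m$ for $t\le n$. Then, along a subsequence, $x^n_t$ converges to some $x_t\in X$ for every $t$. Given any numbers $\eta_t>0$, there are $\delta_t\in(0,\eta_t]$ with $\delta_0=\eta_0$ such that $y_t=x_t+\delta_te$ defines a path $\mathbf y\in\Pi$ with $S(\mathbf y)\ge m$.*

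*Proof.* The subsequence exists by (i) and a diagonal argument. Given $\delta_t$, apply (ii) to $x=x_t+(\delta_t/2)e$ and $x'=y_t$ to obtain $\delta>0$. Put $\delta_{t+1}=\min\{\delta/2,\eta_{t+1}\}$. For large $n$ in the subsequence, $x^n_t\le x$ and $y_{t+1}\le x^n_{t+1}+\delta e$. Hence

$$y_{t+1}\in\Gamma(y_t),\qquad u(y_t,y_{t+1})\ge u(x^n_t,x^n_{t+1}).$$

Together with (A.13), this shows that for each $t$ we have $F_t(\mathbf y)\ge F_t(\mathbf x^n)\ge m$ once $n$ is large. By (2.6), $S(\mathbf y)\ge m-\limsup_t\beta^t\overline v(y_t)\ge m$. ∎

*Part (a).* The first inequality in (2.15) follows from $B^nv\ge B^n\underline v$. For the last, let $m$ be any real number below $\lim_n(B^n\overline v)(x)$. By Lemma 2.1(c) and (A.1), there are paths $\mathbf x^n$ from $x$ with $F_t(\mathbf x^n)\ge m$ for $t\le n$. Lemma A.3 gives $v^*(x+\eta e)\ge m$ for every $\eta>0$. Since $B^nv\le B^n\overline v$, this proves (2.15).

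For $x\gg0$, put $v_-(x)=\sup\{v^*(z):z\in X,\ z\ll x\}$ and $v_+(x)=\inf\{v^*(z):z\gg x\}$. These functions are lower and upper semicontinuous, respectively, so the set $E=\{x\gg0:v_-(x)<v_+(x)\}$ is Borel. By (A.13), $v_-\le v^*\le v_+$ and $v_\pm(x)=\lim_{\eta\downarrow0}v^*(x\pm\eta e)$.

Along each line parallel to $e$, the function $v^*$ is increasing, so the line meets $E$ in a countable set. By Fubini's theorem, $E$ is null. Outside $E$ and the boundary of $X$, the two ends of (2.15) agree.

*Part (b).* Suppose that (A.2) fails on a bounded set. Take $M$, $\epsilon$, and $\mathbf x^n$ from Lemma A.1, and apply Lemma A.3 with $m=-M$. For any choice of the $\eta_t$, the resulting path $\mathbf y$ lies in $\Pi^0$. By (2.6) and (A.13), for every sufficiently large $t$,

$$\beta^t\overline v(x^n_t)\le\beta^t\overline v(y_t)<\epsilon/4\quad\text{for all large }n\text{ in the subsequence}.$$

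To contradict (A.3), it suffices to show that for every sufficiently large $t$,

$$\beta^t\underline v(x^n_t)>-\epsilon/2\quad\text{for all large }n\text{ in the subsequence}.\tag{A.14}$$

This is immediate if $\beta<1$ and $\underline v$ is bounded below.

If $\underline v$ is continuous, then $h_t=\max\{\beta^t\underline v,-\epsilon\}$ is continuous and real-valued. Choose $\eta_t$ so that $h_t(x_t+\delta e)\le h_t(x_t)+\epsilon/4$ for $0\le\delta\le\eta_t$. By (2.5), $h_t(y_t)>-\epsilon/4$ for large $t$. Then $h_t(x_t)>-\epsilon/2$, so $h_t(x^n_t)>-\epsilon/2$ for large $n$. This is (A.14).

Hence (A.2), and with it (2.7), holds on every bounded set. ∎
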